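\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\eFDP}{\widetilde{\mathrm{FDP}}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{A short reflection proof of median false discovery proportion control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When many noninferiority or equivalence hypotheses are tested, the
statistics that point in the wrong direction can be used to estimate the
number of false discoveries. Hemerik showed that a threshold based on this
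estimate controls the median of the false discovery proportion,
simultaneously over all stricter thresholds, if the null statistics are
jointly symmetric and independent of the others. We give a short,
self-contained proof of this theorem in its full generality. Reflecting the
null statistics about their means preserves the distribution of the data, and
one chain of inequalities between counts shows that the procedure cannot fail
both before and after the reflection. The argument treats directional and
equivalence testing together, and also gives a finite-sample form of
Hemerik's asymptotic theorem. A Gaussian example shows that the independence
condition cannot be deleted.
\\
\\
\emph{keywords:} Equivalence testing, false discovery proportion, median,
reflection, symmetry.
\end{abstract}

\section{Introduction}

In a safety study, the analyst may have to show for hundreds of parameters
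that each lies in an acceptable range. Typically most of the estimates fall
inside their ranges, and the question is how many of them do so by accident.
If the estimation errors are symmetric, a natural answer is to count the
estimates that fall outside by a comparable margin. This leads to an estimate
of the \emph{false discovery proportion} (FDP), the share of the rejections
that are incorrect.

\citet{hemerik2025a} selects the most lenient threshold from which onwards
this estimate stays at or below a target $\gamma$. His main result, Theorem
5.1 of that paper, is that with probability at least $1/2$ the true FDP also
stays at or below $\gamma$ from this threshold onwards. In particular, the
median of the FDP (mFDP) is controlled. The null statistics may be strongly
dependent, and the threshold depends on the data, so the result does not
follow from the validity of the estimate at fixed thresholds. This paper
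gives a simpler proof. We first describe the earlier arguments.

\subsection{Existing approaches}

The only earlier proof that we know of is the one in
\citet[Appendix G]{hemerik2025a}. It introduces an auxiliary FDP estimator
and three random times, each the last time at which some step function
exceeds another. Two of these times are compared in distribution by symmetry.
The comparison is transferred to the third through left-hand limits and the
almost sure separation of jumps, and then to the threshold of the procedure.
Equivalence testing is handled by analogy. A related guarantee for
resampling methods is given in \citet{hemerik2025b}, again by means of such
last crossing times.

For step-down methods based on $p$-values, independence between null and
non-null statistics is a familiar condition for controlling quantiles of the
FDP \citep{lehmann2005,romano2007,roquain2011,delattre2015}. The proofs hold
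the non-null statistics fixed and reduce the problem to one critical
threshold. Counting large negative statistics to estimate the number of false
discoveries is the basis of the knockoff filter \citep{barber2015}, and
\citet{luo2022} control quantiles of the FDP in that framework. Both papers
use conditionally independent null signs, whereas here only the simultaneous
reflection of all null statistics is available. \citet{zhang2026} shows that
this weaker symmetry does not suffice for the knockoff+ threshold to control
the mean of the FDP.

\subsection{Contributions}

We show that a data set and its reflection cannot both make the procedure
fail. If they did, then at the larger of the two thresholds where failure
occurs, one data set would have more discoveries and fewer false discoveries
than the other. This is impossible, since their true discoveries are the
same. Two disjoint events of equal probability have probability at most
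$1/2$, and the theorem follows. No auxiliary estimator, auxiliary crossing
times or limits are needed, and no earlier result is invoked.

The procedure, the theorem and the use of reflected null statistics are due
to \citet{hemerik2025a}. Bounding a probability by counting the bad points of
an orbit, here an orbit of two points, is the classical principle behind
randomization tests \citep{hoeffding1952}. Working at one threshold with the
non-null statistics fixed is in the spirit of \citet{lehmann2005}. Our
contribution is the direct comparison of the two failures, together with two
by-products: a finite-sample bound without the independence condition, and an
example in which mFDP control is lost without it.

\subsection{Setup of this paper}

Section \ref{secsetting} puts the two testing problems in a common notation.
Section \ref{seccontrol} recalls the procedure and states the results, and is
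followed by a Discussion. The complete proof of the main theorem is in
Appendix \ref{appmain}. The remainder of the appendix concerns the
by-products and is not needed for that proof.

\section{Hypotheses and assumptions} \label{secsetting}

Let $T=(T_1,\dots,T_m)$ be a vector of test statistics with means
$\mu_1,\dots,\mu_m\in\mathbb{R}$, and let $\delta_1,\dots,\delta_m$ be given
constants, positive in the case of equivalence testing. To each null
hypothesis $H_j$ we attach a function $w_j$:
\begin{align*}
\text{directional testing:}\quad & H_j:\mu_j\leq\delta_j,
   & w_j(x)&=x-\delta_j;\\
\text{equivalence testing:}\quad & H_j:|\mu_j|\geq\delta_j,
   & w_j(x)&=\delta_j-|x|.
\end{align*}
In both cases $w_j$ is concave, and $H_j$ says that $w_j(\mu_j)\leq 0$. We
call $W_j=w_j(T_j)$ the \emph{score} of $H_j$. The indices of the true
hypotheses form the set $\N$, with complement $\N^c$.

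\begin{assumption} \label{asssym}
$(T_j-\mu_j:j\in\N)\eqd(\mu_j-T_j:j\in\N)$.
\end{assumption}

\begin{assumption} \label{assties}
Almost surely, only one index attains $\max_j W_j$.
\end{assumption}

Both follow from the standing assumptions of \citet{hemerik2025a}. The first
is his Assumption 2 without the nondegeneracy requirement. For the second, his
Section 5.1 excludes ties among the numbers $|T_j\pm\delta_j|$, and $|W_j|$
equals $|T_j-\delta_j|$ or $|T_j+\delta_j|$.

\section{mFDP control} \label{seccontrol}

\subsection{Definition of the procedure}

At threshold $t\geq0$, the hypotheses with $W_j>t$ are rejected. Put
\[
R(t)=|\{j:W_j>t\}|,\qquad V(t)=|\{j\in\N:W_j>t\}|,\qquad
L(t)=|\{j:W_j<-t\}|.
\]
Thus $R$ counts the discoveries, $V$ the false discoveries and $L$ the scores
in the left tail; \citet{hemerik2025a} writes $R^-$ for $L$. The FDP and its
estimate are
\[
\FDP(t)=\frac{V(t)}{R(t)\vee1},\qquad
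\eFDP(t)=\frac{L(t)\wedge R(t)}{R(t)\vee1}.
\]
Fix $\gamma\in[0,1)$. Hemerik's procedure uses the threshold
\[
s^+=\min\{t\geq0:\ \eFDP(u)\leq\gamma\text{ for all }u\geq t\}.
\]
The minimum exists because $\eFDP$ is a right-continuous step function that
is eventually zero. It is the right endpoint of the last interval on which
$\eFDP>\gamma$, or $0$ if there is no such interval, and so it agrees with
equation (5) of \citet{hemerik2025a}.

\subsection{Properties of the procedure}

The main theorem is the following.

\begin{theorem}[{\citealp[Theorem 5.1]{hemerik2025a}}] \label{thmmain}
Consider directional or equivalence testing under Assumptions \ref{asssym}
and \ref{assties}. If $\N^c$ is empty, or if $(T_j:j\in\N)$ and
$(T_j:j\in\N^c)$ are independent, then
\[
\pr\{\FDP(t)\leq\gamma\text{ for all }t\geq s^+\}\geq\tfrac12 .
\]
In particular, $\pr\{\FDP(s^+)\leq\gamma\}\geq\frac12$.
\end{theorem}

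In the proof, independence serves only to keep the non-null statistics fixed
while the null statistics are reflected. Without it, the same argument loses
at most the probability that some true hypothesis outscores a false one.

\begin{theorem} \label{thmdep}
Consider directional or equivalence testing under Assumptions \ref{asssym}
and \ref{assties}. Let $D$ be the event that $W_i>W_j$ for some $i\in\N$ and
$j\in\N^c$. Then
\[
\pr\{\FDP(t)\leq\gamma\text{ for all }t\geq s^+\}\geq\tfrac12-\pr(D).
\]
\end{theorem}

\begin{example}[Asymptotic control]
Let $T$ depend on a sample size $n$, with $m$, $\N$ and the $\delta_j$ fixed
and both assumptions satisfied for each $n$. In directional testing, suppose
that the non-null statistics tend to $\infty$ in probability and the null
statistics are bounded above in probability. For every $c$,
\[
\pr(D)\leq\pr\Big(\min_{j\in\N^c}W_j\leq c\Big)
          +\pr\Big(\max_{i\in\N}W_i>c\Big).
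\]
Letting $n\to\infty$ and then $c\to\infty$ gives $\pr(D)\to0$, so the bound
in Theorem \ref{thmdep} tends to $1/2$. This proves Theorem 5.2 of
\citet{hemerik2025a}. The same conclusion holds for equivalence testing if
the $\mu_j$ are fixed and $T_j\to\mu_j$ in probability, since the limit
$w_j(\mu_j)$ of $W_j$ is positive exactly when $j\in\N^c$.
\end{example}

\citet{hemerik2025a} reports that the independence condition was not needed
in any of his simulations. It can nevertheless not be deleted from Theorem
\ref{thmmain}, even for normal statistics.

\begin{proposition} \label{propgauss}
For all $\gamma\in(0,1)$ and $\eta>0$ there is a directional testing problem
in which $T$ is multivariate normal with nonsingular covariance, so that
Assumptions \ref{asssym} and \ref{assties} hold, and
$\pr\{\FDP(s^+)\leq\gamma\}<\eta$.
\end{proposition}

\begin{remark} \label{remties}
Assumption \ref{assties} cannot be deleted either. In directional testing,
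take $m=3$, $\gamma=1/2$ and score vector $\pm(1,1,-2)$ with a fair random
sign, so that all hypotheses are true. The plus sign gives $s^+=0$ and the
minus sign gives $s^+=1$, and in both cases $\FDP(s^+)=1$. The cause is that
$\eFDP(t)=0$ when $R(t)=0<L(t)$. The original proof replaces $\eFDP$ by
$\{L/(R\vee1)\}\wedge1$, which equals $1$ at such $t$. Step 2 in Appendix
\ref{appmain} deals with this case explicitly.
\end{remark}

\section{Discussion}

The constant $1/2$ in Theorem \ref{thmmain} has a deterministic explanation:
the possible data sets come in mirror pairs, and the procedure fails on at
most one member of each pair. Simultaneity over $t\geq s^+$ requires no extra
work, because the two failures that we compare may occur at any such
thresholds.

Concavity is the only property of the functions $w_j$ that enters the proofs
of Theorems \ref{thmmain} and \ref{thmdep}. Both theorems therefore hold for
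any hypotheses $H_j:w_j(\mu_j)\leq0$ with $w_j$ real-valued and concave, also
if $T_j$ is a vector. For instance, $w_j(x)=\delta_j-\|x\|$ covers
multivariate equivalence hypotheses $H_j:\|\mu_j\|\geq\delta_j$, for any
norm.

\appendix

\section{Proofs of results}

\subsection{Proof of Theorem \ref{thmmain}} \label{appmain}

\begin{proof}
Say that $T$ \emph{fails at} $t$ if $t\geq s^+$ and $V(t)>\gamma R(t)$, and
that $T$ \emph{fails} if it fails at some $t$. We must show that $T$ fails
with probability at most $1/2$.

\medskip\noindent\emph{Step 1: reflection.}
Put $T_j'=2\mu_j-T_j$ for $j\in\N$ and $T_j'=T_j$ for $j\in\N^c$, and mark
quantities computed from $T'$ with a prime. By symmetry and independence,
$T'\eqd T$. So it suffices to show that almost surely $T$ and $T'$ do not
both fail, and we may assume that each has a unique largest score. For
$j\in\N$, concavity gives $W_j+W_j'\leq2w_j(\mu_j)\leq0$. If one of these two
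scores is above $t$, the other is therefore below $-t$. Hence
\begin{equation} \label{eqmirror}
V'(t)\leq L(t)\quad\text{and}\quad V(t)\leq L'(t)\qquad\text{for all }t\geq0.
\end{equation}

\medskip\noindent\emph{Step 2: clearing the denominator.}
If $T$ fails, then
\begin{equation} \label{eqrule}
L(t)\leq\gamma R(t)\qquad\text{for all }t\geq s^+,
\end{equation}
and likewise for $T'$. Where $R(t)\geq1$, this restates
$\eFDP(t)\leq\gamma<1$. Suppose $R(t)=0$. Failure implies $R(s^+)\geq1$ and
the largest score is unique, so $R(u)=1$ for some $u\in[s^+,t)$. Then
$L(t)\leq L(u)\leq\gamma<1$, so $L(t)=0$.

\medskip\noindent\emph{Step 3: comparing two failures.}
Suppose that $T$ fails at $t$ and $T'$ fails at $t'$. Their roles are
symmetric, so let $t\geq t'$. Then \eqref{eqrule} applies at $t$ to both
vectors, and together with \eqref{eqmirror} it gives
\begin{equation} \label{eqchain}
V'(t)\leq L(t)\leq\gamma R(t)<V(t)\leq L'(t)\leq\gamma R'(t).
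\end{equation}
Thus $V'(t)<V(t)$ and $R'(t)>R(t)$. But $R'(t)-V'(t)=R(t)-V(t)$, since both
sides count the $j\in\N^c$ with $W_j>t$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thmdep}}

\begin{proof}
Again put $T_j'=2\mu_j-T_j$ for $j\in\N$. Now draw $(T_j':j\in\N^c)$ from the
conditional distribution of $(T_j:j\in\N^c)$ given $(T_j:j\in\N)$, evaluated
at the point $(T_j':j\in\N)$. By Assumption \ref{asssym}, $T'\eqd T$. Let $F$
and $F'$ be the events that $T$ and $T'$ fail.

The derivations of \eqref{eqmirror}--\eqref{eqchain} did not use that the
non-null coordinates of $T$ and $T'$ agree. Hence, almost surely, if $T$ fails
at $t$ and $T'$ fails at $t'\leq t$, then \eqref{eqchain} gives
\[
V(t)>0\qquad\text{and}\qquad R(t)-V(t)<R'(t)-V'(t)\leq|\N^c|.
\]
So $W_i>t\geq W_j$ for some $i\in\N$ and $j\in\N^c$, and $D$ occurs. If
instead $t\leq t'$, then $D'$ occurs. The events $F\setminus D$ and
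$F'\setminus D'$ are therefore disjoint up to a null set. They have the same
probability, so $\pr(F)\leq\pr(F\setminus D)+\pr(D)\leq\frac12+\pr(D)$.
\end{proof}

\subsection{Proof of Proposition \ref{propgauss}}

The example has one Gaussian factor with loadings of both signs. Models of
this kind are used by \citet{zhang2026} to break false discovery rate control
of the knockoff+ threshold.

\begin{proof}
Choose positive integers $k\geq1/\gamma$ and $\ell$ with
$\ell/(k+\ell)>\gamma$, and put $m=1+\ell+k$. Let $Z,\xi_1,\dots,\xi_m$ be
independent standard normal variables, and choose $a>0$ with
$\pr(0\leq Z\leq a)<\eta$. For $\sigma>0$ let $T_j=\delta_j+W_j$, where
\[
W_j=\sigma\xi_j+
\begin{cases}
Z & \text{if } j=1,\\
-Z/2 & \text{if } 2\leq j\leq\ell+1,\\
a-Z & \text{if } \ell+2\leq j\leq m.
\end{cases}
\]
The covariance is nonsingular, and exactly the last $k$ hypotheses are false.
Fix an outcome of $(Z,\xi_1,\dots,\xi_m)$.

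If $Z>a$, then for all small $\sigma$ the scores $W_2,\dots,W_m$ are negative
and $W_1>b:=\max_{j\geq2}|W_j|$. Then $\eFDP$ equals $1$ on $[0,b)$ and $0$
on $[b,\infty)$. So $s^+=b$, only $H_1$ is rejected, and $\FDP(s^+)=1$.

If $Z<0$, then for all small $\sigma$ the score $W_1$ is negative, the others
are positive, and the last $k$ exceed $|W_1|$. Then $\eFDP\leq1/k\leq\gamma$
on $[0,|W_1|)$ and $\eFDP=0$ afterwards. So $s^+=0$ and
$\FDP(s^+)=\ell/(k+\ell)>\gamma$.

By Fatou's lemma,
$\liminf_{\sigma\downarrow0}\pr\{\FDP(s^+)>\gamma\}\geq\pr(Z\notin[0,a])
>1-\eta$. Any sufficiently small $\sigma$ gives the required example.
\end{proof}

\end{document}
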